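# The exact threshold for choosing the number of latent factors in high dimensional correlated data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Longitudinal, multi-tissue and family-based 'omic' data are often modelled as a low rank mean plus Gaussian residuals whose covariance differs from gene to gene. We determine how weak the latent factors can be before their number becomes impossible to estimate. We consider $p$ independent genes and $n$ samples with $n\to\infty$ and $p/n\to\infty$, a bounded number of factors with bounded loadings, and well-conditioned covariances built from a fixed number of known, non-degenerate components. The minimax threshold for the strength of the weakest factor is $\kappa(n/p)^{1/2}$, where $\kappa$ is the value of an explicit variational problem. Below it no estimator is uniformly consistent, even if the covariances are known. Above it we give a uniformly consistent estimator that knows none of the gene-specific variance parameters. In a two-tissue example, two factors can be undetectable together although each exceeds, by an arbitrarily large constant factor, the strength at which any single factor is detectable. In the same example, when $p/n^3\to\infty$, every method based only on the pooled sample covariance misses the one-factor threshold by an arbitrarily large constant factor.

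*Keywords:* Latent factors, number of factors, variance components, multi-tissue data, minimax lower bound, phase transition

## 1. Introduction

Adjusting expression or methylation data for batch effects and cell composition begins with choosing the number $K$ of latent factors. This is difficult when samples come from the same individual or family, because residual correlation can be mistaken for a factor. McKennan and Nicolae (2018) addressed the problem by writing the residual covariance of gene $g$ as $V_g=\sum_j v_{g,j}B_j$, with known $B_j$ and unknown gene-specific multipliers. They fit a working model in which all genes share the average covariance, and choose $K$ by cross validation. Their Theorem 2 shows that the expected cross validation loss selects $K$ when the factor strengths $\gamma_1\ge\dots\ge\gamma_K$ are comparable and $\gamma_K\to\infty$. McKennan (2020) allows strengths of different orders and estimates an oracle rank, which by design omits factors below the noise level.

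We ask how far the condition on $\gamma_K$ can be weakened, and whether anything is lost by pooling the genes. For independent residuals with unit variance, the theory of spiked models points to the threshold $(n/p)^{1/2}$ (Baik et al., 2005; Onatski et al., 2013; Perry et al., 2018). This is far below the noise level. In the twin study analysed by McKennan and Nicolae, where $n=53$ and $p=330{,}168$, it is about $0.013$.

Sharp results are also available for some heterogeneous noise models. Behne and Reeves (2022), Guionnet et al. (2022), Pak et al. (2023), Bandeira et al. (2024) and De and Kunisky (2025) study thresholds for independent entries with unequal variances. Zhang and Mondelli (2024) treat separable covariances, and Reeves (2020) treats a general Bayesian model with several views of a low rank signal. The optimality statements in this literature take the noise law as known and fix a prior or a particular form for the signal. Landa et al. (2026) consider unknown variances, again with independent entries. In our problem the $p$ covariance matrices are unknown and need not commute, the signal is arbitrary, and its rank must be recovered exactly.

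We show that, under Assumption 1 below, the minimax threshold is $\kappa(n/p)^{1/2}$, where $\kappa$ depends on $V_1,\dots,V_p$ and on the largest number of factors allowed. Not knowing the variance multipliers costs nothing, however fast $p$ grows. The dependence of $\kappa$ on the number of factors is real: when genes differ in their correlation pattern, two factors can conceal each other. This has no effect on the threshold when the $V_g$ are proportional to one matrix. We also show that pooling can raise the threshold by an arbitrarily large constant factor when $p/n^3\to\infty$.

Section 2 describes the model. Section 3 defines $\kappa$ and gives the lower bound and the estimator, and Section 4 analyses the two-tissue example. All proofs are in the Supplement.

## 2. Notation and problem set-up

### 2.1. Basic notation

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The $i$th largest eigenvalue and singular value are $\lambda_i$ and $s_i$. The projections onto a subspace $\mathcal C$ and its orthogonal complement are $P_{\mathcal C}$ and $P_{\mathcal C}^\perp$. We set $\operatorname{tr}=n^{-1}\operatorname{Tr}$. If $\Sigma$ is an $rn\times rn$ matrix with $n\times n$ blocks $\Sigma_{ij}$, then $\bar\Sigma$ is the $r\times r$ matrix with entries $\operatorname{tr}\Sigma_{ij}$. An $n\times n$ GOE matrix is symmetric, with independent centred Gaussian entries of variance $1/n$ above the diagonal and $2/n$ on it.

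### 2.2. A model for the data

After any observed covariates have been rotated out, we observe independent vectors

$$
y_g=C\ell_g+e_g,\qquad e_g\sim N(0,V_g),\qquad V_g=B(v_g)=\sum_{j=1}^b v_{g,j}B_j\qquad(g=1,\dots,p),
$$

which form the rows of $Y\in\mathbb R^{p\times n}$. The matrix $C\in\mathbb R^{n\times K}$ satisfies $n^{-1}C^TC=I_K$. With $\mu_g=C\ell_g$, the strengths $\gamma_1\ge\dots\ge\gamma_K>0$ are the non-zero eigenvalues of $p^{-1}\sum_g\mu_g\mu_g^T$. This is the convention of McKennan (2020). McKennan and Nicolae (2018) first whiten by the rescaled average covariance, which changes the strengths by bounded factors.

**Assumption 1.** *The numbers $b$, $K_{\max}$ and $c>1$ are known and do not depend on $n$ or $p$.*

*(a) The known symmetric matrices $B_j$ satisfy $\|B_j\|\le c$ and $[\operatorname{tr}(B_iB_j)]_{i,j}\succeq c^{-1}I_b$.*

*(b) Each $V_g$ lies in $\mathcal V=\{B(v):c^{-1}I_n\preceq B(v)\preceq cI_n\}$.*

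*(c) $K\le K_{\max}$ and $\|\ell_g\|\le c$ for all $g$.*

*(d) $n\to\infty$ and $p/n\to\infty$.*

These are the usual boundedness and identifiability conditions for this model. We do not require the strengths to be comparable or distinct. Let $\mathcal P(t)$ be the set of means satisfying item (c) for which either $K=0$ or $\gamma_K\ge t(n/p)^{1/2}$. Our goal is to find the smallest $t$ for which $K$ can be estimated consistently, uniformly over $\mathcal P(t)$.

## 3. The threshold for estimating the factor dimension $K$

### 3.1. A variational formula for the threshold

Consider a finite list of pairs $(\pi_a,V_a)$ with $\pi_a>0$, $\sum_a\pi_a\le1$ and $c^{-1}I_n\preceq V_a\preceq cI_n$. Unless stated otherwise, the list is $(1/p,V_g)_{g\le p}$.

For lists $\alpha=(\alpha_a)$ of $r\times r$ matrices, let $\langle\alpha,\alpha'\rangle=\sum_a\pi_a\operatorname{Tr}(\alpha_a^T\alpha_a')$, with norm $\|\cdot\|_\pi$. We write $\alpha\succeq0$ if every $\alpha_a\succeq0$. A *profile* is a list $\Lambda\succeq0$ with $\sum_a\pi_a\Lambda_a=I_r$. For any $\Lambda\succeq0$ and any $rn\times rn$ matrix $\Sigma\succeq0$, define

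$$
\mathcal A(\alpha)=\sum_a\pi_a\,\Lambda_a^{1/2}\alpha_a\Lambda_a^{1/2}\otimes V_a^{-1},\qquad
\rho(\Lambda,\Sigma)=\max_{\|\alpha\|_\pi\le1}\operatorname{tr}\{\mathcal A(\alpha)\Sigma\mathcal A(\alpha)^T\Sigma\}.
$$

The threshold constant is

$$
\kappa=\max_{1\le r\le K_{\max}}\kappa_r,\qquad
\kappa_r=\sup\{\lambda_r(\bar\Sigma):\ \Lambda\text{ a profile},\ \Sigma\succeq0,\ \rho(\Lambda,\Sigma)\le1\}.\tag{1}
$$

The profile describes how $r$ factors are spread over the genes, and $\Sigma$ describes how they are spread over the samples. The number $\rho$ is their signal-to-noise ratio. Thus $\kappa_r$ is the largest strength that $r$ factors can all have while this ratio is at most one. The next lemma gives a dual form of (1).

**Lemma 1.** *Fix a profile $\Lambda$. For $\alpha\succeq0$ with $\|\alpha\|_\pi\le1$ and $A=\mathcal A(\alpha)\succ0$, and for an $r\times r$ matrix $\Xi\succeq0$ with $\operatorname{Tr}\Xi=1$, let*

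$$
\nu(\alpha,\Xi)=n^{-1/2}\|A^{-1/2}(\Xi\otimes I_n)A^{-1/2}\|_F .
$$

*(a) If $\rho(\Lambda,\Sigma)\le1$, then $\lambda_r(\bar\Sigma)\le\nu(\alpha,\Xi)$.*

*(b) For $0<\zeta<1/r$, the function $\nu$ has a minimiser subject to $\Xi\succeq\zeta I_r$. At this minimiser, $\Sigma=\nu^{-1}A^{-1}(\Xi\otimes I_n)A^{-1}$ satisfies*

$$
\rho(\Lambda,\Sigma)=1,\qquad \nu\le\lambda_r(\bar\Sigma)+cr\zeta .
$$

*Moreover, $\nu$ and the eigenvalues of $A$ and $\Sigma$ are bounded above and away from zero in terms of $c$, $r$, $\zeta$ and an upper bound for $\|\Lambda\|_\pi$.*

*In particular, $\kappa_r=\sup_\Lambda\inf_{\alpha,\Xi}\nu(\alpha,\Xi)$.*

**Proposition 1.** *We have $c^{-1}\le\kappa\le c$ and*

$$
\kappa_1=\max\Big\{n^{-1/2}\Big\|\Big(p^{-1}\sum_g m_g^{3/2}V_g^{-1}\Big)^{-1}\Big\|_F:\ m_g\ge0,\ p^{-1}\sum_gm_g=1\Big\}.\tag{2}
$$

*If all the $V_g$ are multiples of one matrix, then $\kappa=\kappa_1=(p^{-1}\sum_g\operatorname{tr}V_g^2)^{1/2}$ for every $K_{\max}$.*

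For $V_g=I_n$ this gives $\kappa=1$. In general, (2) involves a weighted harmonic mean of the covariances, whereas the working model of McKennan and Nicolae uses their arithmetic mean.

### 3.2. A lower bound for every estimator

**Theorem 1.** *Suppose Assumption 1 holds and fix $\epsilon\in(0,1)$. For every sequence of covariances $V_1,\dots,V_p$,*

$$
\liminf_{n\to\infty}\ \inf_{\hat K}\ \sup_{\mathcal P\{(1-\epsilon)\kappa\}}\Pr(\hat K\ne K)>0,
$$

*even if $\hat K$ may depend on $V_1,\dots,V_p$. The same is true if one only has to decide whether $K=0$.*

The proof uses the conditional second moment method (see Perry et al., 2018), with a prior obtained from (1).

### 3.3. Stratified cross validation to estimate $K$

To reach $\kappa$, each gene must be weighted according to its own covariance. Estimating the weights from the same residuals creates a bias that can accumulate over the $p$ genes. We avoid this by estimating each $V_g$ from $o(n)$ contrasts that are exactly independent of the data used afterwards.

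**Lemma 2.** *Under Assumption 1(a), there are constants $c_1,c_2>0$ with the following property for all large $n$. For any subspace $\mathcal D$ of dimension at most $K_{\max}$, there are $\lfloor c_1n\rfloor$ blocks of $b$ unit vectors each such that:*

*(a) $w$ and $B_lw$ are orthogonal to $\mathcal D$, for every vector $w$ and every $l$;*

*(b) $w^TB_lw'=w^TB_lB_{l'}w'=0$ for distinct vectors $w,w'$ and all $l,l'$;*

*(c) for each block $(w_1,\dots,w_b)$, the matrix $\Phi=[w_i^TB_lw_i]_{i,l}$ has $\|\Phi^{-1}\|\le c_2$.*

Algorithm 1 depends on a *tuning* $(\eta,h,q)$, where $1/\eta>K_{\max}+2$, $1/h$ and $q$ are positive integers. The Gram matrix of a set of genes is the sum of their $y_gy_g^T$.

**Algorithm 1.** Assign the genes independently to folds $0,1,\dots,K_{\max}+1$, with probability $\eta$ each, and otherwise to a main fold $*$. Run steps (a)–(d) for each $j=0,\dots,K_{\max}$, and then run step (e).

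(a) *Remove strong factors.* Let $S_0$ be the Gram matrix of fold 0. Choose $v\in\mathbb Z^b$ with $\|v\|\le p^2$ to minimise $s_{j+1}\{S_0-B(v)\}$. Let $\mathcal D$ be the span of the first $j$ singular vectors of $S_0-B(v)$.

(b) *Stratify the genes.* Draw $\lfloor n^{1/2}\rfloor$ of the blocks in Lemma 2 uniformly without replacement. For each gene outside fold 0, let $\tilde v_g$ be the average over these blocks of $\Phi^{-1}\{(w_i^Ty_g)^2\}_{i\le b}$. Fix an $h$-net $V_{(1)},\dots,V_{(J)}$ of $\mathcal V$ in operator norm, with $J$ bounded in $n$. Put gene $g$ in the stratum $a(g)$ whose net point is closest to $B(\tilde v_g)$.

Let $Q$ be an orthonormal basis for the vectors orthogonal to $\mathcal D$ and to all $B_lw$ with $w$ drawn, and set $W_a=Q^TV_{(a)}Q$. If $S$ is the Gram matrix of the genes in fold $f$ and stratum $a$, let $D_a^f$ be $(np)^{-1/2}$ times the residual from the least squares fit of $Q^TSQ$ on $Q^TB_1Q,\dots,Q^TB_bQ$.

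(c) *Search.* For each $r\le K_{\max}$, form every symmetric matrix

$$
\sum_a\Lambda_a\otimes W_a^{-1}D_a^*W_a^{-1}-\sum_aT_a\otimes W_a^{-1}-\sum_{a,a'}T_{aa'}\otimes W_a^{-1}W_{a'}^{-1}\tag{3}
$$

whose $r\times r$ coefficients $\Lambda_a,T_a,T_{aa'}$ have entries in $q^{-1}\mathbb Z\cap[-q,q]$. Write each of its first $q$ eigenvectors as $\operatorname{vec}(X)$, where $X$ has $r$ columns, and keep the columns of $W_a^{-1}X$ for all $a$. Also keep the first $K_{\max}$ eigenvectors of $\sum_{a\in I}D_a^*$ for every set $I$ of strata. Let $\mathcal C_0$ be the span of the vectors kept.

(d) *Expand.* For $f=1,\dots,K_{\max}$, set $\mathcal C_f=\mathcal C_{f-1}+\sum_aD_a^f\,\mathcal C_{f-1}$.

(e) *Validate.* Let $\mathcal C$ be the sum over $j$ of the spaces $\mathcal D+Q\,\mathcal C_{K_{\max}}$, and let $S$ be the Gram matrix of fold $K_{\max}+1$. Let $\hat v$ minimise $\|P_{\mathcal C}^\perp\{S-B(v)\}P_{\mathcal C}^\perp\|_F$. Return the number of eigenvalues of $P_{\mathcal C}\{S-B(\hat v)\}P_{\mathcal C}$ that exceed $n^{1/4}p^{1/2}$.

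Enumerate the tunings, and let $\hat K$ be the largest value returned by the first $t_n$ of them.

**Theorem 2.** *Suppose Assumption 1 holds and $t_n\to\infty$ slowly enough, at a rate that does not depend on the unknown parameters. Then $\Pr(\hat K>K)\to0$ uniformly over all means and covariances. For every fixed $\epsilon>0$,*

$$
\sup_{V_1,\dots,V_p\in\mathcal V}\ \ \sup_{\mathcal P\{(1+\epsilon)\kappa\}}\Pr(\hat K\ne K)\to0 .
$$

Several ingredients come from earlier work. Validation on held-out genes follows Owen and Wang (2016) and McKennan and Nicolae (2018). The centring in step (b) uses the latter authors' observation that averages of the $V_g$ remain in the span of the $B_j$. The matrices (3) are matrix-valued relatives of the Bethe Hessian (Saade et al., 2014) and of the spectral method of Pak et al. (2023).

One cannot simply count the outlying eigenvalues of (3). A single factor can produce several of them, and several factors can share one. Step (d) instead enlarges the candidate space until the directions still missing form a factor model of their own. We show that step (c) finds part of any such model, so no direction can remain missing.

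## 4. A two-tissue example

Suppose two tissues are measured in each of $m$ individuals, so that $n=2m$. Fix $d\ge3$ and divide the genes into $d$ classes of equal size. A gene in class $a$ has

$$
V_g=(o_ao_a^T+d^{-2}I_2)\otimes I_m,\qquad o_a=\{\cos(\pi a/d),\ \sin(\pi a/d)\}^T.\tag{4}
$$

Each gene therefore has an individual-level random effect that enters the two tissues in gene-specific proportions. Assumption 1(a) and (b) hold with $b=3$ and with $c$ depending on $d$. The average covariance is a multiple of $I_n$, so the pooled working model treats the samples as independent. The two conventions for $\gamma_k$ also agree.

**Proposition 2.** *Consider model (4).*

*(a) $\kappa_1\le3d^{-1/2}$, whereas $\kappa_2\ge8^{-1/2}$.*

*(b) If $p/n^3\to\infty$, $K_{\max}=1$ and $t<6^{-1/2}$ is fixed, then no function of $Y^TY$ is a uniformly consistent estimator of $K$ over $\mathcal P(t)$.*

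Take $d>72$ and $3d^{-1/2}<t<8^{-1/2}$. By Theorem 2, every single factor of strength at least $t(n/p)^{1/2}$ can be detected. By Theorem 1, no test can reliably detect all pairs of factors that each have at least this strength. The ratio $\kappa_2/\kappa_1$ is at least $(d/72)^{1/2}$, and so can be arbitrarily large.

The concealed pair has a simple form. Its two factors are the tissue-specific copies of one individual-level covariate, and each gene loads on them in the same proportions as its random effect. Either copy alone points in a direction in which most genes have little residual variance. Together they point, for every gene, in the direction of greatest residual variance.

Part (b) shows that pooling can lose an equally large factor. A single factor is detectable at strengths of order $d^{-1/2}(n/p)^{1/2}$, but any method that sees only $Y^TY$ needs at least $6^{-1/2}(n/p)^{1/2}$.

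## 5. Discussion

Under Assumption 1, the condition $\gamma_K\to\infty$ can be replaced by $\gamma_K\ge(1+\epsilon)\kappa(n/p)^{1/2}$, and the constant cannot be improved. The example also shows that one-factor power calculations can be badly optimistic when correlation patterns vary across genes.

Algorithm 1 establishes attainability and is not intended as software, since its search is over a very large grid. Our results are asymptotic and rely on Gaussian residuals, independent genes, and fixed $b$ and $K_{\max}$. They concern the worst case over loadings, so particular signals, such as those concentrated on few genes, may be detectable at lower strengths. We have not treated the regime $p\asymp n$, and we have proved the lower bound for pooled methods only when $p/n^3\to\infty$.

## Supplementary Material

Order symbols for matrices refer to the operator norm. Throughout, $\sigma=(np)^{1/2}$, so that $n=o(\sigma)$.

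### S1. Preliminary facts and proof of Lemma 2

**(F1) Compression.** If a projection $P$ has rank at least $n-n/(4bc^3)$, then

$$
\|PB(v)P\|^2\ge n^{-1}\|PB(v)P\|_F^2\ge\|v\|^2/(2c).
$$

Indeed, $\|B(v)\|_F^2\ge n\|v\|^2/c$, and compression removes at most $2(n-\operatorname{rank}P)\,bc^2\|v\|^2$ from it.

**(F2) Norm of the noise.** Let $z_g\sim N(0,I_n)$ be independent, let $F_g,F_g'$ be non-random $n\times n$ matrices, and put $t_g=\|F_g\|\|F_g'\|$. With probability tending to one,

$$
\Big\|\sum_gF_g(z_gz_g^T-I_n)F_g'^T\Big\|\le C_0\Big\{\Big(n\sum_gt_g^2\Big)^{1/2}+n\max_gt_g\Big\}
$$

for an absolute constant $C_0$. This follows from Bernstein's inequality for each bilinear form and a union bound over $1/4$-nets of the sphere.

**(F3) Random folds.** If each gene belongs to $I$ independently with probability $\eta$, then $E\|\sum_{g\in I}F_g-\eta\sum_gF_g\|_F^2\le\sum_g\|F_g\|_F^2$.

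**(F4) Centring.** Let $S$ be the Gram matrix of a set $I$. Let $P$ be a non-random projection of rank $n-o(n)$ with $\sum_g\|P\mu_g\|^2=O(\sigma)$. The least squares coefficients of $PSP$ on the $PB_lP$ are $\sum_{g\in I}v_g+O_P(\sigma/n)$. To see this, note that $\operatorname{Tr}\{PB_lP(S-\sum_IV_g)\}$ has mean and standard deviation $O(\sigma)$, and apply (F1) to the normal equations.

**(F5) Coupling with the GOE.** For a set $I$ of $\pi p\le p$ genes, there is a GOE matrix $G$ with

$$
\sigma^{-1}\sum_{g\in I}(z_gz_g^T-I_n)=\pi^{1/2}G+o_P(1).
$$

If $\pi p\le\sigma$, both matrices are $o_P(1)$. Otherwise $\pi p/n\to\infty$. After division by $\pi^{1/2}$, the spectral distribution of the left side then tends to the semicircle law (Bai and Yin, 1988), and its norm is at most $2+o_P(1)$ (Davidson and Szarek, 2001). Its ordered eigenvalues are therefore uniformly within $o_P(1)$ of those of a GOE matrix. Both laws are orthogonally invariant, so the two matrices can be given the same eigenvectors.

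**Proof of Lemma 2.** We construct the vectors one at a time. Items (a) and (b) confine each new vector to a subspace of codimension at most $(b+1)K_{\max}+b(b+b^2)c_1n$. For small $c_1$, (F1) applies to its projection $P$.

Let $v\in\mathbb R^b$ be a unit vector orthogonal to the rows of $\Phi$ already constructed in the current block. Take $w$ to be a unit eigenvector of $PB(v)P$ whose eigenvalue has the largest modulus. By (F1), $|w^TB(v)w|\ge(2c)^{-1/2}$. The new row of $\Phi$ is thus at least this far from the span of the earlier rows. Hence $|\det\Phi|\ge(2c)^{-b/2}$. The entries of $\Phi$ are bounded by $c$, so (c) follows. ∎

### S2. Proofs of Lemma 1 and Proposition 1

The adjoint of $\mathcal A$, defined by $\operatorname{tr}\{\mathcal A(\alpha)^TZ\}=\langle\alpha,\mathcal A^*(Z)\rangle$, is

$$
\mathcal A^*(Z)_a=\Lambda_a^{1/2}\,[\operatorname{tr}(V_a^{-1}Z_{ij})]_{i,j}\,\Lambda_a^{1/2}.
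$$

Let $\mathcal K_\Sigma\alpha=\mathcal A^*\{\Sigma\mathcal A(\alpha)\Sigma\}$. This is a self-adjoint positive semi-definite operator with norm $\rho(\Lambda,\Sigma)$. The maps $\mathcal A$, $\mathcal A^*$ and $\mathcal K_\Sigma$ preserve the semi-definite order, also on complex Hermitian matrices. By Cauchy–Schwarz, $\|\mathcal A(\alpha)\|\le c\|\Lambda\|_\pi\|\alpha\|_\pi$.

Let $\Lambda$ be a profile, let $\alpha\succeq0$ with $\|\alpha\|_\pi\le1$, and put $T=\sum_a\pi_a\Lambda_a^{1/2}\alpha_a\Lambda_a^{1/2}$. Then

$$
c^{-1}T\otimes I_n\preceq\mathcal A(\alpha)\preceq cT\otimes I_n.\tag{S1}
$$

If $\rho(\Lambda,\Sigma)\le1$, it follows that $c^{-1}\operatorname{Tr}(T\bar\Sigma)\le\operatorname{tr}\{\mathcal A(\alpha)\Sigma\}\le r^{1/2}$. The choices $\alpha_a=r^{-1/2}I_r$ and $\alpha=\Lambda/\|\Lambda\|_\pi$ give

$$
\operatorname{Tr}\bar\Sigma\le cr,\qquad\|\Lambda\|_\pi\,\lambda_r(\bar\Sigma)\le cr^{1/2}.\tag{S2}
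$$

**Proof of Lemma 1.** For (a), Cauchy–Schwarz gives

$$
\lambda_r(\bar\Sigma)\le\operatorname{tr}\{\Sigma(\Xi\otimes I_n)\}\le\{\operatorname{tr}(A\Sigma A\Sigma)\}^{1/2}\nu\le\nu .
$$

For (b), the point $\alpha_a=r^{-1/2}I_r$, $\Xi=I_r/r$ has $\nu\le c$. By (S1), every feasible point has $\nu\ge\zeta/\{c\lambda_r(T)\}$. Hence $A\succeq\zeta c^{-3}I$ wherever $\nu\le c$, and a minimiser exists by compactness. Together with $\|A\|\le c\|\Lambda\|_\pi$, this gives the stated bounds on $\nu$, $A$ and $\Sigma$.

At the minimiser, write $\mathcal K=\mathcal K_\Sigma$. The gradient of $\nu^2$ in $\alpha$ is $-2\nu^2\mathcal K\alpha$, and $\langle\alpha,\mathcal K\alpha\rangle=1$. First-order optimality gives $\langle\alpha',\mathcal K\alpha\rangle\le1$ for every $\alpha'\succeq0$ in the unit ball. Taking $\alpha'$ proportional to $\mathcal K\alpha\succeq0$ shows that $\|\mathcal K\alpha\|_\pi\le1$. Therefore $\mathcal K\alpha=\alpha$.

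Since $\Sigma A\Sigma\succ0$, each $\alpha_a=\mathcal A^*(\Sigma A\Sigma)_a$ is positive definite on the range of $\Lambda_a$. Any Hermitian list $\alpha'$ supported on these ranges satisfies $-t\alpha\preceq\alpha'\preceq t\alpha$ for some $t$. Its iterates under $\mathcal K$ satisfy the same bounds. The complex span of such lists contains the range of $\mathcal K$, so the powers of $\mathcal K$ are bounded. Hence $\rho(\Lambda,\Sigma)=1$.

The gradient of $\nu^2$ in $\Xi$ is $2\nu\bar\Sigma$. So $\Xi$ minimises $\operatorname{Tr}(\Xi'\bar\Sigma)$ over feasible $\Xi'$, and

$$
\nu=\operatorname{Tr}(\Xi\bar\Sigma)\le\lambda_r(\bar\Sigma)+\zeta\operatorname{Tr}\bar\Sigma .
$$

Now use (S2). The formula for $\kappa_r$ follows on letting $\zeta\to0$. ∎

**Proof of Proposition 1.** By (S2), $\kappa\le c$. For $r=1$ a profile is a list of numbers $m_g$. Lemma 1 with $\alpha_g=m_g^{1/2}$ shows that $\kappa_1$ is at most the right side of (2).

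For the converse, let $m$ attain the maximum in (2), and put $A=p^{-1}\sum_gm_g^{3/2}V_g^{-1}$. The derivative of $\operatorname{tr}A^{-2}$ in $m_g$ is $-3p^{-1}m_g^{1/2}\operatorname{tr}(V_g^{-1}A^{-3})$. This vanishes if $m_g=0$ and is negative otherwise. At the maximum, all $m_g$ are therefore positive and these derivatives are equal.

For this fixed profile, the gradient of $\operatorname{tr}\mathcal A(\alpha)^{-2}$ at $\alpha=m^{1/2}$ is then a negative multiple of $\alpha$. The function is convex, so $m^{1/2}$ minimises it over the non-negative part of the unit ball. This proves (2). Taking $m_g=1$ gives $\kappa_1\ge c^{-1}$.

Finally, suppose $V_g=t_gV$ and let $t=(p^{-1}\sum_gt_g^2)^{1/2}$. For any profile, the point $\alpha_g=t_gI_r/(r^{1/2}t)$, $\Xi=I_r/r$ has $\nu=t(\operatorname{tr}V^2)^{1/2}$. The choice $m_g=t_g^2/t^2$ attains this value in (2). ∎

### S3. Proof of Theorem 1

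**The prior.** Choose $r$ with $\kappa_r=\kappa$ and a nearly optimal profile in (1). By (S2) and $\kappa\ge c^{-1}$, we have $\|\Lambda\|_\pi=O(1)$. Lemma 1 with small $\zeta$ provides a nearly optimal $\Sigma$ of bounded norm, which we multiply by $1-\epsilon/4$.

Next set $\Lambda_g=0$ whenever $\|\Lambda_g\|_F>R$. This does not increase $\rho$, and it changes $p^{-1}\sum_g\Lambda_g$ by at most $\|\Lambda\|_\pi^2/R$. For a large constant $R$ we obtain uniformly bounded $\Lambda_g$ and $\Sigma$ with

$$
\rho(\Lambda,\Sigma)\le1-\epsilon/4,\qquad\lambda_r(\bar\Sigma)\,\lambda_r\Big(p^{-1}\sum_g\Lambda_g\Big)\ge(1-\epsilon/2)\kappa .
$$

Draw $U\in\mathbb R^{n\times r}$ with $u=\operatorname{vec}(U)\sim N(0,\Sigma/n)$. Independently draw $\xi_g$ uniformly from $\{\pm1\}^r$, and set

$$
\mu_g=(n/p)^{1/4}U\Lambda_g^{1/2}\xi_g .
$$

We have $U^TU=\bar\Sigma+o_P(1)$. With the law of large numbers for the loadings, this shows that the mean has rank $r$ and lies in $\mathcal P\{(1-\epsilon)\kappa\}$ with probability tending to one.

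**Conditioning.** Let $\mathcal J_u$ be the operator with quadratic form $\alpha\mapsto u^T\mathcal A(\alpha)\Sigma\mathcal A(\alpha)^Tu$. Then $\|E\mathcal J_u\|=\rho(\Lambda,\Sigma)$. In the coordinate orthonormal basis, its $O(p^2)$ entries are quadratic forms in $u$ whose matrices have norm $O(1/p)$. Hence

$$
E\|\mathcal J_u-E\mathcal J_u\|_F^2=O(1/n),\qquad\operatorname{Tr}\mathcal J_u=O(\|u\|^2).
$$

The event $\mathcal E=\{\|\mathcal J_u\|\le1-\epsilon/8,\ \|u\|^2\le2cr\}$ thus has probability tending to one. We condition the prior on it.

**The second moment.** Let $\mathcal L$ be the likelihood ratio of the resulting mixture to the model with $K=0$. For two independent draws from the prior,

$$
E_0\mathcal L^2=E\exp\Big(\sum_g\mu_g^TV_g^{-1}\mu_g'\Big)=E\exp\Big\{(n/p)^{1/2}\sum_g\xi_g^T\Omega_g\xi_g'\Big\},
$$

where $\Omega_g=\Lambda_g^{1/2}U^TV_g^{-1}U'\Lambda_g^{1/2}$. Given $U$ and $U'$, the summands in the exponent are independent, centred and uniformly $o(1)$. Their variances sum to $n\|\Omega\|_\pi^2$. Therefore

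$$
E_0\mathcal L^2\le\Pr(\mathcal E)^{-2}\,E\Big[1_{\mathcal E}(u)\exp\big\{(1+o(1))\,n\|\Omega\|_\pi^2/2\big\}\Big],
$$

where $u$ and $u'$ are now unconditioned.

Since $\langle\alpha,\Omega\rangle=u^T\mathcal A(\alpha)u'$, the list $n^{1/2}\Omega$ is Gaussian given $u$, with covariance $\mathcal J_u$. The conditional expectation of the exponential is $\det\{I-(1+o(1))\mathcal J_u\}^{-1/2}$. This is bounded on $\mathcal E$, because there $\mathcal J_u$ has bounded trace and norm at most $1-\epsilon/8$. So $E_0\mathcal L^2\le C_1$ for a constant $C_1$.

If a test of $K=0$ has worst-case error $e_n$, Cauchy–Schwarz gives $1-e_n-o(1)\le(C_1e_n)^{1/2}$. Hence $e_n$ is bounded away from zero. ∎

### S4. A spectral lemma

The next lemma shows that the leading eigenvectors pick up any component of the signal that lies above the threshold, whatever other components are present. The constant $\delta$ does not depend on the length of the list, which will allow us to choose the strata after $\delta$.

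**Lemma S1.** *For each $R\ge2$ there is $\delta>0$, depending only on $R$, $c$ and $r$, with the following property. Consider lists $(\pi_a,V_a)$ of bounded length, and non-random $\Lambda\succeq0$, $Z$, $\Psi$ and $\psi$ such that $\Psi$ has bounded rank and*

$$
\max_a\|\Lambda_a\|\le R,\qquad R^{-1}I\preceq Z\preceq RI,\qquad\rho(\Lambda,Z)\le1-R^{-1},
$$

$$
\Psi\succeq\psi\psi^T,\qquad\operatorname{Tr}\Psi\le R,\qquad\psi^TZ\psi\ge1+R^{-1}.
$$

*Let $N=\sum_a\pi_a^{1/2}\Lambda_a\otimes V_a^{-1/2}G_aV_a^{-1/2}$, where the $G_a$ are independent GOE matrices. There is a non-random $\beta\in(0,1]$ such that, with probability tending to one, the following holds for*

$$
H=\beta(N+\Psi)-Z^{-1}-\beta^2\mathcal A\mathcal A^*(Z).
$$

*For every symmetric $\tilde H$ with $\|\tilde H-H\|\le\delta$, the span of the first $\lceil R^2\rceil$ eigenvectors of $\tilde H$ contains a unit vector $x$ with $(\psi^Tx)^2\ge\delta$.*

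**Proof.** Put $\Delta=Z^{-1}+\mathcal A\mathcal A^*(Z)$.

*Step 1: the edge of the noise.* We show that, for every fixed $z>0$,

$$
\Pr\{\lambda_1(N-\Delta)>z\}\ \text{is exponentially small in }n.\tag{S3}
$$

This is a finite-$n$ form of the upper bound of Lehner (1999). Of the assumptions on $Z$, it uses only that $Z$ and $Z^{-1}$ are bounded.

For a unit vector $x=\operatorname{vec}(X)$, let $X_a=V_a^{-1/2}X\Lambda_a^{1/2}$ and $P_a=X_a^TX_a$. Then $x^TNx=\sum_a\pi_a^{1/2}\operatorname{Tr}(X_a^TG_aX_a)$. We compare this process with $2\phi_P^Tx$, where

$$
\phi_P=n^{-1/2}\sum_a\pi_a^{1/2}\operatorname{vec}\big(V_a^{-1/2}G_a'P_a^{1/2}\Lambda_a^{1/2}\big)
$$

and the $G_a'$ are independent $n\times r$ standard Gaussian matrices. Between two points $x$ and $\tilde x$, the increment variance of the second process exceeds that of the first by

$$
n^{-1}\sum_a\pi_a\Big\{2\|P_a-\tilde P_a\|_F^2+4\|X_a^T\tilde X_a-P_a^{1/2}\tilde P_a^{1/2}\|_F^2\Big\}\ge0 .
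$$

By the Sudakov–Fernique inequality, of two Gaussian processes with the same mean, the one with larger increment variances has the larger expected supremum (Adler and Taylor, 2007, Theorem 2.2.3). Also, $2\phi_P^Tx-x^TZ^{-1}x\le\phi_P^TZ\phi_P$ and $x^T\mathcal A\mathcal A^*(Z)x=\langle P,\mathcal A^*(Z)\rangle$. Therefore

$$
E\lambda_1(N-\Delta)\le E\sup_P\{\phi_P^TZ\phi_P-\langle P,\mathcal A^*(Z)\rangle\}.
$$

For fixed $P$ the expression in braces has mean zero. It is a quadratic form in the entries of the $P_a^{1/2}$, which are bounded in size and number, and its coefficients have variance $O(1/n)$. The right side is thus $O(n^{-1/2})$. Gaussian concentration gives (S3).

*Step 2: the resolvent.* We show that, for fixed $z>0$ and non-random unit vectors $x,x'$,

$$
x^T(\Delta+zI-N)^{-1}x'=x^T\Gamma_0x'+o_P(1),\qquad\Gamma_0\succeq Z-C_2zI,\tag{S4}
$$

where $\Gamma_0$ is non-random and $C_2$ depends only on $R$, $c$ and $r$.

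Let $\Gamma=\{\Delta+(z+\mathrm i/n)I-N\}^{-1}$ and $\Gamma_0=\operatorname{Re}E\Gamma$. We always have $\|\Gamma\|\le n$. By (S3), each moment of $\|\Gamma\|$ is therefore bounded, and the imaginary shift changes the resolvent by $o_P(1)$. Since $\|N\|=O_P(1)$, the eigenvalues of $\Gamma_0$ are bounded below by a positive constant.

The Gaussian Poincaré inequality shows that $x^T\Gamma x'$ and the entries of $\mathcal A^*(\Gamma)$ have variance $O(1/n)$. For a GOE matrix $G$ and non-random $F$, we have $E(GFG)=\operatorname{tr}(F)I_n+F^T/n$. Gaussian integration by parts then gives

$$
E(N\Gamma)=E\{\mathcal A\mathcal A^*(\Gamma)\,\Gamma\}+O(1/n)=\mathcal A\mathcal A^*(\Gamma_0)\,\Gamma_0+o(1).
$$

Consequently, with $\theta=\mathcal A^*(Z-\Gamma_0)$,

$$
\Gamma_0^{-1}=Z^{-1}+\mathcal A(\theta)+zI+o(1).
$$

Because $(\Gamma_0-Z)\Gamma_0^{-1}(\Gamma_0-Z)\succeq0$, for large $n$ we have

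$$
Z-\Gamma_0\preceq Z(\Gamma_0^{-1}-Z^{-1})Z\preceq Z\mathcal A(\theta)Z+2zZ^2.\tag{S5}
$$

Applying $\mathcal A^*$ yields $\theta\preceq\mathcal K_Z\theta+2z\mathcal A^*(Z^2)$. The operator $\mathcal K_Z$ preserves order and has norm at most $1-R^{-1}$. Iterating gives $\theta\preceq2z(I-\mathcal K_Z)^{-1}\mathcal A^*(Z^2)$. Substituting this in (S5) proves (S4).

*Step 3: separating one eigenvalue.* Put $\Psi'=\Psi-\psi\psi^T\succeq0$. Let $\chi_i$ and $\chi_i'$ be the ordered eigenvalues of $Z^{1/2}\Psi Z^{1/2}$ and $Z^{1/2}\Psi'Z^{1/2}$.

Rotfel'd's trace inequality states that $\operatorname{Tr}\varphi(F+F')\ge\operatorname{Tr}\varphi(F)+\operatorname{Tr}\varphi(F')$ for $F,F'\succeq0$ and convex $\varphi$ with $\varphi(0)=0$. With $\varphi(t)=(t-1)_+$ it gives

$$
\sum_i\{(\chi_i-1)_+-(\chi_i'-1)_+\}\ge R^{-1}.
$$

Since $\sum_i\chi_i\le R^2$, at most $R^2$ terms are non-zero. So some $i\le R^2$ has $\chi_i\ge\max(\chi_i',1)+R^{-3}$. Set $1/\beta=\chi_i-R^{-3}/2$. Then $R^{-2}\le\beta\le1$ and

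$$
\beta\chi_i\ge1+R^{-5}/2,\qquad\beta\chi_i'\le1-R^{-5}/2 .
$$

Steps 1 and 2 apply with $\beta\Lambda$ in place of $\Lambda$. With probability tending to one, $\Gamma_\beta=(\beta\Psi+zI-H)^{-1}$ is positive definite. The number of eigenvalues of $H$ above $z$ then equals the number of eigenvalues of $\beta\Psi^{1/2}\Gamma_\beta\Psi^{1/2}$ above one. Since $\Psi$ has bounded rank, (S4) shows that

$$
\Pr\{\lambda_i(H)>z\}\to1\tag{S6}
$$

for some $z>0$ depending only on $R$, $c$ and $r$.

On the other hand, $\beta\Psi'$ is the sum of a matrix of rank at most $i-1$ and a matrix $\Psi''$ of bounded rank with $0\preceq\Psi''\preceq(1-R^{-5}/2)Z^{-1}$. The matrix $Z''=(Z^{-1}-\Psi'')^{-1}$ is bounded and differs from $Z$ by a matrix of bounded rank. Hence $\mathcal A\mathcal A^*(Z'')=\mathcal A\mathcal A^*(Z)+O(1/n)$. Step 1 applied to $Z''$, followed by Weyl's inequality, gives

$$
\lambda_i(H-\beta\psi\psi^T)\le o_P(1).\tag{S7}
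$$

Take $\delta=z/4$. By (S6), every unit vector $x$ in the span of the first $i$ eigenvectors of $\tilde H$ has $x^THx\ge2\delta$. By (S7), one of these vectors has $x^THx-\beta(\psi^Tx)^2\le\delta$. For that vector, $(\psi^Tx)^2\ge\delta$. ∎

### S5. Proof of Theorem 2

Take any sequence of parameters. Pass to a subsequence along which $K$ is constant and each $\gamma_i(p/n)^{1/2}$ converges in $[0,\infty]$. We prove that, along this subsequence:

(i) every fixed tuning returns at most $K$ with probability tending to one;

(ii) if the means lie in $\mathcal P\{(1+\epsilon)\kappa\}$, then some fixed tuning returns at least $K$ with probability tending to one.

Since the original sequence was arbitrary, (i) holds uniformly over the parameters. It therefore holds simultaneously for the first $t_n$ tunings if $t_n$ grows slowly enough. Statement (ii) then completes the proof.

Let $j$ of the limits be infinite, and put $k=K-j$. By the singular value decomposition,

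$$
M=E(Y)=L_sU_s^T+L_wU_w^T,
$$

where $[U_s\ U_w]$ has $j+k$ orthonormal columns and $L_s^TL_w=0$. We have $s_j(L_s)^2/\sigma\to\infty$ and $\|L_w\|_F^2\le R_0\sigma$ for some constant $R_0$. Each row of $[L_s\ L_w]$ has squared norm at most $c^2n=o(\sigma)$.

Let $\eta_f$ be the probability of fold $f$, and let a subscript $f$ select its rows. With $\check L=L_s(L_s^TL_s)^{-1/2}$, (F3) gives

$$
\check L_f^T\check L_f=\eta_fI_j+o_P(1),\qquad\check L_f^TL_{w,f}=o_P(\sigma^{1/2}),\qquad L_{w,f}^TL_{w,f}=\eta_fL_w^TL_w+o_P(\sigma).\tag{S8}
$$

We follow steps (a)–(d) of Algorithm 1 for this value of $j$.

**Step 1: the strong factors.** We show that

$$
\|L_sU_s^TP_{\mathcal D}^\perp\|^2=o_P(\sigma),\qquad P_{\mathcal D}=U_sU_s^T+o_P(1).\tag{S9}
$$

This is trivial if $j=0$. Otherwise let $O$ be an orthonormal basis for the columns of $L_{s,0}$, and put $F=O^TY_0$. By (S8),

$$
F=O^TL_{s,0}U_s^T+o_P(\sigma^{1/2}),
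$$

so $s_j(F)^2/\sigma\to\infty$ in probability.

The matrix $S_0-F^TF=Y_0^T(I-OO^T)Y_0$ does not involve $L_sU_s^T$. By (F2), it equals $B(\bar v)+O_P(\sigma)$, where $\bar v$ is the sum of the $v_g$ over fold 0. Rounding $\bar v$ shows that the minimum in step (a) is $O_P(\sigma)$. If $\hat\Theta$ is the best rank $j$ approximation to the minimising matrix $S_0-B(v)$, then

$$
\hat\Theta-F^TF+B(v-\bar v)=O_P(\sigma).
$$

Compressing to the common kernel of $\hat\Theta$ and $F$ and using (F1) gives $v-\bar v=O_P(\sigma)$. Hence $\hat\Theta-F^TF=O_P(\sigma)$, and

$$
\|FP_{\mathcal D}^\perp\|\le\|F^TFP_{\mathcal D}^\perp\|/s_j(F)=o_P(\sigma^{1/2}).
$$

The first relation in (S8) transfers this bound from fold 0 to all genes, which proves the first claim in (S9). Dividing by $s_j(L_s)^2$ and using $\dim\mathcal D=j$ gives the second.

**Step 2: validation.** The space $\mathcal C$ has bounded dimension. Given the fold labels, it is independent of the residuals in the validation fold $f=K_{\max}+1$. By (S9), $\|MP_{\mathcal C}^\perp\|_F^2=O_P(\sigma)$, so (F4) applies. If $O$ is now an orthonormal basis for the columns of $M_f$, then

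$$
P_{\mathcal C}\{S-B(\hat v)\}P_{\mathcal C}=F^TF+O_P(p^{1/2}),\qquad F=O^TY_fP_{\mathcal C}=O^TM_fP_{\mathcal C}+O_P(1).
$$

The matrix $F$ has rank at most $K$, which proves (i).

In the setting of (ii), (S8) shows that $s_K(M_f)^2$ is at least a constant multiple of $\sigma$, with probability tending to one. Also, $\sigma/(n^{1/4}p^{1/2})\to\infty$. It is therefore enough to bound $s_K(P_{\mathcal C}[U_s\ U_w])$ away from zero. Put $U=Q^TU_w$. By (S9) and the orthogonality of $Q$ to $\mathcal D$, it remains to consider $k\ge1$ and prove that

$$
s_k(P_{\mathcal C_{K_{\max}}}U)\ \text{exceeds a positive constant with probability tending to one.}\tag{S10}
$$

**Step 3: the strata.** By Lemma 2(a) and (b), the spaces spanned by the $B_lw$ in different blocks are orthogonal to each other and to $\mathcal D$. The expected squared projection of a fixed unit vector onto the drawn spaces is thus $O(n^{-1/2})$. With (S9), this gives $U^TU=I_k+o_P(1)$.

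The variables $w^Te_g$ are independent. If $y_g$ were replaced by $e_g$, then $\tilde v_g$ would be unbiased with variance $O(n^{-1/2})$. In addition, $|w^T\mu_g|\le\|P_{\mathcal D}^\perp\mu_g\|$, whose mean square over the genes is $O_P(\sigma/p)=o_P(1)$. Thus $p^{-1}\sum_g\|\tilde v_g-v_g\|=o_P(1)$. Since $\mathcal V$ is bounded,

$$
p^{-1}\sum_g\|V_{(a(g))}-V_g\|^2\le2h^2+o_P(1),\tag{S11}
$$

where both sums omit fold 0.

Let $\pi_ap$ be the number of main-fold genes in stratum $a$. Let $m_a=\sigma^{-1}\sum l_gl_g^T$, where the sum is over these genes and $l_g$ is row $g$ of $L_w$. Define $\omega>1$ by $\omega^7=1+\epsilon$, and choose $\eta$ so that $\eta_*>1/\omega$. By (S8), with probability tending to one,

$$
\sum_am_a\succeq\omega^6\kappa I_k,\qquad\sum_a\operatorname{Tr}m_a\le R_0 .\tag{S12}
$$

Outside fold 0, the fold labels are independent of the strata. By (F3), the analogue of $m_a$ in any other fold $f\ne0$ is $(\eta_f/\eta_*)m_a+o_P(1)$.

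We now condition on the fold labels, the data in fold 0, the drawn blocks and the variables $w^Ty_g$. We restrict to an event of probability tending to one on which the preceding relations hold with non-random $o(1)$ errors. Since $Q^TV_gw=0$, the vectors $Q^Te_g$ outside fold 0 remain independent with laws $N(0,Q^TV_gQ)$.

The cross products of signal and noise are $O_P\{(n\sigma)^{1/2}\}=o_P(\sigma)$. So (F4) and (S9) give

$$
D_a^f=(\eta_f/\eta_*)Um_aU^T+N_a^f+o_P(1),\qquad N_a^f=\sigma^{-1}\sum Q^T(e_ge_g^T-V_g)Q,\tag{S13}
$$

where the sum is over the genes in fold $f$ and stratum $a$. These matrices have dimension $n-O(n^{1/2})$. Normalising by this dimension or by $n$ makes no difference below.

**Step 4: the search meets every nearly invariant subspace.** We claim that there are $h$, $q$ and constants $\delta_0,\delta_1>0$ for which the following holds with probability tending to one. For every $1\le r\le k$ and every $k\times r$ matrix $O$ with orthonormal columns,

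$$
\max_a\|(I_k-OO^T)m_aO\|\le\delta_1\quad\Longrightarrow\quad\|P_{\mathcal C_0}UO\|\ge\delta_0.\tag{S14}
$$

It suffices to prove this for each non-random $O$ that satisfies the premise. A finite net of the set of such $O$ then gives the claim, after halving $\delta_0$.

Call stratum $a$ *heavy* if $\operatorname{Tr}m_a>R_1\pi_a$, and call the other strata with $\pi_a>0$ *light*. The heavy strata have total weight at most $R_0/R_1$. By (F2), we can choose $R_1$, independently of $h$, so that the sum of their $N_a^*$ has norm at most $(\omega-1)/(4c)$ with probability tending to one. Put $\bar m=\sum_{\text{light}}O^Tm_aO$.

*Case 1: $\lambda_r(\bar m)<\omega^5\kappa$.* By (S12), some unit vector $x$ in the range of $O$ has $x^T(\sum_{\text{heavy}}m_a)x\ge(\omega-1)/c$. Let $D=\sum_{\text{heavy}}D_a^*$. By (S13), $\|D\|$ is bounded and

$$
(Ux)^TD(Ux)\ge\frac{3(\omega-1)}{4c}-o_P(1),\qquad\lambda_{K_{\max}+1}(D)\le\frac{\omega-1}{4c}+o_P(1).
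$$

So the projection of $Ux$ onto the first $K_{\max}$ eigenvectors of $D$ is bounded away from zero. These eigenvectors belong to $\mathcal C_0$.

*Case 2: $\bar m\succeq\omega^5\kappa I_r$.* On the list $(\pi_a,W_a)$ of light strata, define

$$
\Lambda_a=\pi_a^{-1}\bar m^{-1/2}O^Tm_aO\,\bar m^{-1/2},\qquad F=UO\bar m^{1/2}.
$$

Then $\Lambda$ is a profile with $\operatorname{Tr}\Lambda_a\le cR_1$, and $F^TF\succeq\omega^4\kappa I_r$ for large $n$. Apply Lemma 1(b), with $\zeta$ so small that $cr\zeta\le(\omega-1)/c$, to obtain $\alpha$, $\Xi$, $A$, $\nu$ and $\Sigma$. Their bounds do not depend on $h$.

We first compare $\nu$ with $\kappa$. Extend $\Lambda$ to a profile on the genes by giving $\Lambda_{a(g)}$ to the main-fold genes in light strata, and zero to all others. Extend $\Sigma$ to $\Sigma^+=(I_r\otimes Q)\Sigma(I_r\otimes Q)^T$.

The matrix $Q^TV_{(a)}^{-1}Q-W_a^{-1}$ is bounded and has rank $O(n^{1/2})$. Take any list $\alpha'$ on the genes with norm at most one. Its averages over the main-fold genes in each light stratum form a list $\alpha''$, also with norm at most one. By (S11) and Cauchy–Schwarz,

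$$
n^{-1/2}\big\|(I_r\otimes Q)^T\mathcal A_{\text{genes}}(\alpha')(I_r\otimes Q)-\mathcal A_{\text{strata}}(\alpha'')\big\|_F\le C_3h+o(1),
$$

where $C_3$ does not depend on $h$. Now $\rho^{1/2}$ is the maximum of $n^{-1/2}\|\Sigma^{1/2}\mathcal A(\cdot)\Sigma^{1/2}\|_F$ over the unit ball. Hence the extended pair has $\rho^{1/2}\le1+O(h)+o(1)$.

Rescaling $\Sigma^+$ to be feasible in (1) gives $\lambda_r(\bar\Sigma)\le\omega\kappa$ for small $h$ and large $n$. Lemma 1(b) then gives $\nu\le\omega^2\kappa$.

Next, put

$$
m_a'=OO^Tm_aOO^T+(I_k-OO^T)m_a(I_k-OO^T),
$$

so that $\|m_a'-m_a\|\le\delta_1$ and $Um_a'U^T\succeq\pi_aF\Lambda_aF^T$. Define

$$
Z=\Sigma/\omega,\qquad\psi=A\operatorname{vec}(F),\qquad\Psi=\sum_{\text{light}}\Lambda_a\otimes W_a^{-1}Um_a'U^TW_a^{-1}.
$$

For any $x=\operatorname{vec}(X)$, Cauchy–Schwarz and $\|\alpha\|_\pi\le1$ give

$$
(\psi^Tx)^2\le\sum_{\text{light}}\pi_a\|\Lambda_a^{1/2}X^TW_a^{-1}F\Lambda_a^{1/2}\|_F^2\le x^T\Psi x.\tag{S15}
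$$

Moreover,

$$
\rho(\Lambda,Z)=\omega^{-2},\qquad\psi^TZ\psi=\frac{\operatorname{Tr}(\Xi F^TF)}{\omega\nu}\ge\omega,\qquad\operatorname{Tr}\Psi\le c^3R_0R_1 .
$$

Lemma S1 thus applies with a constant $R$ that does not depend on $h$. Let $\beta$, $\delta$ and $H$ be as in that lemma.

The matrix

$$
\beta\sum_{\text{light}}\Lambda_a\otimes W_a^{-1}D_a^*W_a^{-1}-Z^{-1}-\beta^2\mathcal A\mathcal A^*(Z)
$$

has the form (3) with bounded coefficients, because $Z^{-1}=\omega\nu A(\Xi^{-1}\otimes I)A$. Let $\tilde H$ be obtained by rounding these coefficients to the grid, preserving symmetry. By (S13), $\tilde H$ differs from $H$ by $o_P(1)$ and the following four errors.

1. Write $Q^Te_g=(Q^TV_gQ)^{1/2}z_g$. Replace this vector by $W_{a(g)}^{1/2}z_g$, and its covariance by $W_{a(g)}$, in $N_a^*$. Applying (F2) to each of the $r^2$ blocks and using (S11) bounds the change by $C_4h+o_P(1)$, where $C_4$ does not depend on $h$.
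2. Replacing the resulting centred Wishart matrices by independent GOE matrices costs $o_P(1)$, by (F5).
3. Replacing $m_a$ by $m_a'$ costs $O(J\delta_1)$.
4. Rounding costs $O(J^2/q)$.

Choose $h$ first, then $\delta_1$, and then $q\ge R^2$, so that $\|\tilde H-H\|\le\delta$ with probability tending to one. Lemma S1 provides a unit vector $x=\operatorname{vec}(X)$ with $(\psi^Tx)^2\ge\delta$ for which all columns of all $W_a^{-1}X$ lie in $\mathcal C_0$. The first inequality in (S15) gives

$$
\delta\le c^2R^2\|P_{\mathcal C_0}F\|^2\le c^2R^2R_0\|P_{\mathcal C_0}UO\|^2 .
$$

This proves (S14).

**Step 5: no direction is missed.** For $1\le f\le K_{\max}$, the matrix $N_a^f$ is independent of $\mathcal C_{f-1}$, which has bounded dimension. Its bilinear forms in non-random unit vectors have variance $O(1/n)$. By (S13) and (F2), there are events of probability tending to one on which (S14) holds, the $D_a^f$ are bounded, and

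$$
U^TD_a^fP_{\mathcal C_{f-1}}=(\eta/\eta_*)\,m_aU^TP_{\mathcal C_{f-1}}+o(1).\tag{S16}
$$

Suppose that $s_k(P_{\mathcal C_{K_{\max}}}U)\to0$ along some sequence of outcomes in these events. Pass to a further subsequence along which $J$ is constant and all the $k\times k$ matrices $m_a$ and $U^TP_{\mathcal C_f}U$ converge. Let $m_a^\infty$ be the limit of $m_a$, and let $\mathcal N_f$ be the kernel of the limit of $U^TP_{\mathcal C_f}U$. Then

$$
\mathbb R^k\supseteq\mathcal N_0\supseteq\dots\supseteq\mathcal N_{K_{\max}}\ne\{0\}.
$$

Since $k\le K_{\max}$, we have $\mathcal N_{f-1}=\mathcal N_f$ for some $f$.

Let $x\in\mathcal N_f$, so that $P_{\mathcal C_f}Ux\to0$. The bounded matrix $D_a^f$ maps $\mathcal C_{f-1}$ into $\mathcal C_f$. Hence $x^TU^TD_a^fP_{\mathcal C_{f-1}}\to0$, and (S16) shows that $m_a^\infty x\in\mathcal N_{f-1}=\mathcal N_f$. So $\mathcal N_f$ is invariant under every $m_a^\infty$.

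An orthonormal basis $O$ of $\mathcal N_f$ therefore satisfies the premise of (S14) for large $n$. But $P_{\mathcal C_0}UO\to0$, because $\mathcal N_f\subseteq\mathcal N_0$. This contradiction proves (S10), and with it the theorem. ∎

### S6. Proof of Proposition 2

**Part (a).** Put $M_a=o_ao_a^T+d^{-2}I_2$. Let $x\in\mathbb R^2$ be a unit vector whose angle to the line through $o_a$ is $\phi_a\in[-\pi/2,\pi/2]$. Then

$$
t_a:=x^TM_a^{-1}x\ge(1+d^2\sin^2\phi_a)/2 .
$$

The angles are spaced $\pi/d$ apart, and $|\sin\phi|\ge2|\phi|/\pi$ on this interval. Therefore

$$
\sum_at_a^{-2}\le8\sum_{i\ge0}(1+4i^2)^{-2}<9 .
$$

Write $t_g=t_a$ for a gene in class $a$. For any weights $m_g$ in (2), Hölder's inequality gives

$$
p^{-1}\sum_gm_g^{3/2}t_g\ge\Big(p^{-1}\sum_gt_g^{-2}\Big)^{-1/2}\ge d^{1/2}/3 .
$$

This holds for every $x$. So all eigenvalues of the matrix inverted in (2) are at least $d^{1/2}/3$, and $\kappa_1\le3d^{-1/2}$.

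For $r=2$, take $\Lambda_g=2o_ao_a^T$ for a gene in class $a$; this is a profile. Let $U=I_2\otimes\xi$ with $\xi\sim N(0,tI_m/m)$, and let $\Sigma=n\operatorname{Cov}\{\operatorname{vec}(U)\}$. Then $\bar\Sigma=tI_2$. For an independent copy $U'$,

$$
\operatorname{vec}(U)^T\mathcal A(\alpha)\operatorname{vec}(U')=\Big\{2p^{-1}\sum_g(o_a^T\alpha_go_a)(o_a^TM_a^{-1}o_a)\Big\}\,\xi^T\xi',
$$

where $a$ is the class of $g$. The term in braces has modulus at most 2 when $\|\alpha\|_\pi\le1$. The second moment of the left side is $n^{-1}\operatorname{tr}\{\mathcal A(\alpha)\Sigma\mathcal A(\alpha)^T\Sigma\}$. Hence $\rho\le4nE(\xi^T\xi')^2=8t^2$. Taking $t=8^{-1/2}$ proves the bound on $\kappa_2$.

**Part (b).** Choose $t'$ with $t<t'<6^{-1/2}$, and put $\gamma=t'(n/p)^{1/2}$. Let $\xi$ be uniform on the unit sphere in $\mathbb R^m$, and put $u=(1,0)^T\otimes\xi$. Set $\mu_g=\gamma^{1/2}z_gu$, with independent $z_g\sim N(0,1)$. This mean has rank one and lies in $\mathcal P(t)$ with probability tending to one.

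Write $V_a=M_a\otimes I_m$. Given $\xi$, the Gram matrix of class $a$ is Wishart with $p/d$ degrees of freedom and scale $V_a'=V_a+\gamma uu^T$. A centred and scaled $n\times n$ Wishart matrix with identity scale is within $o(1)$ of the GOE in total variation when its degrees of freedom grow faster than $n^3$ (Jiang and Li, 2015; Bubeck et al., 2016). We may therefore replace the class Gram matrices by

$$
(p/d)V_a'+(np/d)^{1/2}V_a'^{1/2}G_aV_a'^{1/2},
$$

where the $G_a$ are independent GOE matrices. We may also replace $V_a'$ by $V_a$ in the second term. In a suitable basis this changes $n$ variances by factors $1+O(\gamma)$, at a Kullback–Leibler cost of $O(n\gamma^2)=o(1)$. These approximations are uniform in $\xi$ and also hold when $\gamma=0$.

For symmetric $T$, the variance of $\operatorname{Tr}(TV^{1/2}GV^{1/2})$ is $2\operatorname{tr}(TVTV)$, which is increasing in $V\succeq0$. Since $V_a\succeq o_ao_a^T\otimes I_m$, the noise of class $a$ is the sum of $(mp/d)^{1/2}o_ao_a^T\otimes G_a'$ and an independent Gaussian matrix, where $G_a'$ is an $m\times m$ GOE matrix.

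The numbers $\theta_a=1+2\cos(2\pi a/d)$ satisfy

$$
d^{-1}\sum_a\theta_ao_ao_a^T=\operatorname{diag}(1,0),\qquad d^{-1}\sum_a\theta_a^2=3 .
$$

Up to $o(1)$ in total variation, $Y^TY-\sum_gV_g$ is therefore equal to $\sum_ao_ao_a^T\otimes F_a$ plus independent noise whose law does not depend on the signal, where

$$
F_a=(p\gamma\theta_a/d)\,\xi\xi^T+(mp/d)^{1/2}G_a' .
$$

The statistic $\sum_a\theta_aF_a$ is sufficient for these observations. It is proportional to $\lambda\xi\xi^T+G$, where $G$ is a GOE matrix and

$$
\lambda^2=3p\gamma^2/m=6t'^2<1 .
$$

For $\lambda<1$ and $\xi$ uniform on the sphere, the law of $\lambda\xi\xi^T+G$ is contiguous to that of $G$ (Perry et al., 2018). Hence no function of $Y^TY$ has vanishing error both at $K=0$ and under this prior. ∎
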